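# Stochastic mathematical programs with hybrid equilibrium constraints and discontinuous recourse: convergence of stationary points under transversality

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C15, 90C30, 90C33

**Keywords:** Hybrid equilibrium constraints; Sample average approximation; Multiple equilibria; M-stationarity; Convergence

**Abstract.** Liu, Zhang and Lin analyzed a sampling method for stochastic programs with hybrid equilibrium constraints whose wait-and-see system is strongly monotone. This paper treats systems that may have several solutions and whose optimal solution may jump. For a penalized sample average approximation, we consider scenario-wise optimal stationary points with bounded objective values. Almost surely, their accumulation points satisfy a Fritz John M-stationarity system containing a minimum principle and an integral over the jumps. We assume $C^1$ tame (for example, analytic) data, nonempty bounded equilibrium sets, a bounded and almost everywhere continuous density with compact support, a transversality condition, and growth conditions on the penalty parameters. Transversality is automatic when the affine part of the system is random and the density is continuous. In that case the limit is stationary in terms of the Clarke subdifferential of the expected Lagrangian itself. The growth bound $o(N^2/\log^2N)$ on the scenario penalty is best possible.

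## 1. Introduction

A mathematical program with equilibrium constraints (MPEC) optimizes over the solutions of a parametric complementarity system [2]. With random data, an equilibrium may have to be settled before the uncertainty is revealed ("here-and-now") or afterwards ("wait-and-see"). Liu, Zhang and Lin [1] combined the two situations in the stochastic mathematical program with hybrid equilibrium constraints (SMPHEC)

$$
\begin{aligned}
\min_{x,y,z(\cdot)}\quad&\mathbb E[f(x,y,z(\xi),\xi)]\\
\text{s.t.}\quad&x\in X,\qquad 0\le y\perp \mathbb E[G(x,y,z(\xi),\xi)]\ge0,\\
&0\le z(\xi)\perp H(x,y,z(\xi),\xi)\ge0\quad\text{a.e.}
\end{aligned}\tag{1.1}
$$

Here $X\subset\mathbb R^n$ is closed, $y\in\mathbb R^m$, $z(\xi)\in\mathbb R^s$, and $\xi$ has a nonatomic law $P$ with support $\Xi\subset\mathbb R^d$. We write $w=(x,y)$ and $F=(f,G)$. The maps $F,H$ are Borel in $\xi$ and $C^1$ in $(w,z)$. A *policy* is a measurable $z(\cdot)$ for which the expectations are finite.

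The main theorem of [1], Theorem 5.3 there, asserts that stationary points of a smoothed and penalized sample average approximation (SAA) accumulate at weak Clarke stationary points. It requires $H$ to be uniformly strongly monotone in $z$, so that the recourse is unique and Lipschitz. This excludes the application that motivates [1].

Multiple equilibria are allowed in the optimality conditions of Xu and Ye [3] and in the stability analysis of Liu, Xu and Lin [4]. Their stationarity results use second-stage constraint qualifications that make the scenario value function Lipschitz. Liu, Xu and Ye [5] study a penalized SAA for one-stage problems. Chen, Sun and Wets [6] obtain convergence of optimal solutions for a set-valued monotone linear second stage. Recently, Tian and Royset showed that uniform laws for subdifferentials can fail [7] but hold for definable integrands with an integrable Lipschitz modulus [8]. See also [9] for the stability of weak stationary points. To our knowledge, no earlier result gives convergence of stationary points for a nonmonotone second stage whose value function jumps.

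This paper proves such a result under the assumptions listed in the abstract, which are stated precisely as (A) and (T) in Section 4.

- Theorem 5.3 shows that scenario-wise optimal stationary points with bounded values accumulate at Fritz John M-stationary points of (1.1). Monotonicity, uniqueness and continuity of the recourse are not needed. The scenario multipliers may blow up, and we identify exactly what they contribute to the limit.
- If strict complementarity holds almost everywhere, Theorem 5.4 shows that the limit is stationary in the true sense, not only the weak one.
- Transversality and strict complementarity hold automatically for $H=H^0(w,z,\xi')+Mz+q$ when $\xi=(M,q,\xi')$ has a continuous density. Here $H^0$ is any tame map for which (A) holds.

The approximation in [1] is undefined without uniqueness, so we use a different one. Theorem 5.3 also covers the strongly monotone setting of [1], with square-integrable domination and no assumption on density, tameness or support. The Fritz John form is unavoidable: Example 6.1 shows that [1, Theorem 5.3] is false without a constraint qualification.

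Several ingredients come from earlier work. Penalizing slack equations while keeping simple complementarity constraints follows [5]. Convexification by aggregation and best-response conditions are used in [10,11]. Surface terms are classical for probability functions and explicitly given discontinuities [12,13]. Here the discontinuities are implicit, and the method never locates them.

Section 2 revisits the example of [1], and Section 3 collects tools. Section 4 gives the method and assumptions, and Section 5 proves convergence. Section 6 shows that several hypotheses cannot be dropped.

## 2. Picnic-vendor problem with continuous demand

In the model of [1, Section 2], a company sets a price $x\in[a,b]$ with $a>0$. Vendor $i$ orders $y_i$ in advance. After observing the demand $d_i(x,\xi)$, the vendor orders a further $z_{i1}$ at the price $k_0x$, where $k_0>1$. The total order must be at least $c>0$. With shadow prices $z_{i2},z_{i3}$, this is (1.1) for $f=-\sum_i(xy_i+k_0xz_{i1})$ and

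$$
G_i=x-z_{i2}-z_{i3},\qquad
H_i=\big(k_0x-z_{i2}-z_{i3},\ \ y_i+z_{i1}-c,\ \ y_i+z_{i1}-d_i(x,\xi)\big).\tag{2.1}
$$

The Jacobian of $H$ in $z$ is skew-symmetric, so $H$ is not strongly monotone.

Suppose that $P(d_i(x,\xi)>c)>1/k_0$ for all $x$ and $i$. If $y_i\le c$, then $z_{i2}+z_{i3}=k_0x$ whenever $d_i>c$, and so $\mathbb E[G_i]<0$. Hence every feasible point has $y_i>c$. The equilibria are then

$$
z_{i1}=(d_i-y_i)_+,\qquad z_{i2}=0,\qquad
z_{i3}\in\begin{cases}\{0\},&d_i<y_i,\\ [0,k_0x],&d_i=y_i,\\ \{k_0x\},&d_i>y_i.\end{cases}
$$

For continuously distributed demand, $\mathbb E[G_i]=x\,(1-k_0P(d_i>y_i))$. Its dependence on $y_i$ comes entirely from the jump of $z_{i3}$, which an expectation of pointwise derivatives does not see.

## 3. Preliminaries

We write $\nabla$ for transposed Jacobians, $\partial$ for the Clarke subdifferential [14], and $N_W$ for the limiting normal cone to a closed set $W$. The graph of $N_W$ is closed [15]. The letter $C$ denotes constants, and $\mathcal H^{d-1}$ is Hausdorff measure. For an i.i.d. sequence $\xi^1,\xi^2,\dots$ with law $P$, the mean over the first $N$ terms is $\mathbb E_N$. We complete $P$, so that partial infima of Borel functions are measurable.

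Let $\mathcal C_s=\{(z,v)\in\mathbb R^{2s}:0\le z\perp v\ge0\}$. Then $(\nu,\lambda)\in N_{\mathcal C_s}(z,v)$ if and only if, for each $i$,

$$
z_i\nu_i=v_i\lambda_i=0,\qquad\text{and either }\nu_i\lambda_i=0\text{ or }\nu_i,\lambda_i<0.\tag{3.1}
$$

**Lemma 3.1** ([16]; [17, Chapter 8]). *Let $\mathcal M(\xi)$ have a Borel graph and be nonempty and compact a.e. Let $h(a,\xi)$ be Borel, continuous in $a$, and bounded on $\mathcal M(\xi)$ by an integrable function. Then the vectors $\mathbb E[h(a(\xi),\xi)]$, taken over measurable selections $a(\cdot)$ of $\mathcal M$, form a compact convex set. A vector $\zeta$ belongs to it if and only if*

$$e^T\zeta\ge\mathbb E\Big[\min_{a\in\mathcal M(\xi)}e^Th(a,\xi)\Big]\quad\text{for all rational }e.$$

The next lemma is a standard form of the epigraphical law of large numbers [18].

**Lemma 3.2.** *Let $\phi(t,\xi)$ be a partial infimum of a Borel function, with $t$ in a Borel subset of a Euclidean space. With probability one the following holds. If $t_N\to t^*$ along a subsequence, and the $\phi(t,\cdot)$ with $t$ near $t^*$ have a common integrable minorant, then*

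$$\liminf\mathbb E_N[\phi(t_N,\xi)]\ge\mathbb E\big[\liminf_{t\to t^*}\phi(t,\xi)\big].$$

**Proof.** Apply the strong law to $\inf_{t\in U}\phi(t,\cdot)$ for each rational ball $U$ on which there is an integrable minorant. Let such balls shrink to $t^*$ and use monotone convergence. □

"Definable" refers to a fixed o-minimal structure on the real field [19]. We call a map *tame* if its restriction to every ball is definable. Semialgebraic and real-analytic maps are tame for the structure $\mathbb R_{\rm an}$. We use the following facts from [19].

- First-order formulas, in particular derivatives and infima, preserve definability.
- A definable family of nonempty sets has a definable selection.
- The domain of a definable map splits into finitely many $C^1$ cells on which the map is $C^1$.
- In a definable family of univariate functions, the number of monotonicity intervals is uniformly bounded.
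- A definable family of functions has finite pseudo-dimension.

**Lemma 3.3.** *Let $\{\phi_t\}$ be a definable family of bounded functions on a compact definable set $O\subset\mathbb R^d$. There is $C$ such that, for every $t$ and every cube $R$ of side $r$, the pointwise gradient satisfies*

$$\int_{R\cap O}\|\nabla\phi_t\|\,d\xi\le Cr^{d-1}\sup|\phi_t|.$$

**Proof.** The gradient exists a.e. On each line parallel to the $i$th axis, $\phi_t$ has at most $k$ monotonicity intervals, with $k$ independent of the line and of $t$. Thus the integral of $|\partial_i\phi_t|$ along the line is at most $2k\sup|\phi_t|$. Apply Fubini's theorem and sum over $i$. □

**Lemma 3.4.** *Let $\{\phi_t\}$ be a definable family of real functions on a set containing $\Xi$. Let $B_N\to\infty$ and $B_N\log N/N\to0$. With probability one, for every $R>0$,*

$$\sup\big\{|\mathbb E_N\phi_t-\mathbb E\phi_t|:\ \sup|\phi_t|\le RB_N,\ \mathbb E|\phi_t|\le R\big\}\to0.$$

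**Proof.** We use the theorem of Li, Long and Srinivasan [20]. For a class of $[0,1]$-valued functions of pseudo-dimension $k$ and for $\eta,\nu,q\in(0,1/2]$, it gives

$$|\mathbb E_N\phi-\mathbb E\phi|\le\eta(\nu+\mathbb E_N\phi+\mathbb E\phi)\quad\text{for all }\phi$$

with probability at least $1-q$, provided $N\ge C\eta^{-2}\nu^{-1}(k\log\nu^{-1}+\log q^{-1})$. Our classes are jointly Borel with Euclidean parameters, so the required measurability holds.

Apply this to the positive and negative parts of $\phi_t/(RB_N)$, with $\nu=1/B_N$ and $q=N^{-2}$. The condition on $N$ holds eventually. By the Borel–Cantelli lemma, the supremum is eventually at most $12\eta R$. Take $R$ integer and let $\eta\to0$ through the rationals. □

## 4. Approximation method for SMPHEC

Let $Z$ be a closed ball or $\mathbb R^s$, and put

$$W=\{(x,y,u):x\in X,\ (y,u)\in\mathcal C_m\},\qquad K=\{(z,v)\in\mathcal C_s:z\in Z\}.$$

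For penalty parameters $\rho_N,\sigma_N\to\infty$, we minimize

$$
\Theta_N=\frac1N\sum_{\ell=1}^N\Big[f(w,z^\ell,\xi^\ell)+\frac{\sigma_N}2\|H(w,z^\ell,\xi^\ell)-v^\ell\|^2\Big]
+\frac{\rho_N}2\Big\|\frac1N\sum_{\ell=1}^NG(w,z^\ell,\xi^\ell)-u\Big\|^2\tag{4.1}
$$

over $(w,u)\in W$ and $(z^\ell,v^\ell)\in K$, $\ell=1,\dots,N$.

Let $S(w,\xi)=\{z:(z,H(w,z,\xi))\in\mathcal C_s\}$ be the set of equilibria. For $\beta\in\mathbb R^{1+m}$ and $\theta=(w,\beta)$, define

$$L_\tau(\theta,z,v,\xi)=\beta^TF(w,z,\xi)+\frac\tau2\|H(w,z,\xi)-v\|^2,$$

$$Q_\tau(\theta,\xi)=\inf_{(z,v)\in K}L_\tau,\qquad Q(\theta,\xi)=\inf_{z\in S(w,\xi)}\beta^TF(w,z,\xi).$$

The scenario multiplier rule is

$$(-\nabla_zF\,\beta-\nabla_zH\,\lambda,\ \lambda)\in N_{\mathcal C_s}(z,v).\tag{4.2}$$

Our assumptions are local at a point $w^*$. When $\Xi$ is compact, $O$ is a fixed compact semialgebraic set with $\Xi\subset\operatorname{int}O$.

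**(A)** $\Xi$ is compact, $Z$ is a ball, and $F,H$ are $C^1$ in $(w,z,\xi)$. Moreover, $\emptyset\ne S(w,\xi)\subset\operatorname{int}Z$ for $w$ near $w^*$ and $\xi\in O$.

For $\xi\in O$, let $\mathcal A(\xi)$ be the set of *degenerate pairs* $(z,\lambda)$. These have $z\in S(w^*,\xi)$ and $\|\lambda\|=1$, and satisfy (4.2) at $w^*$ with $\beta=0$ and $v=H$. Put

$$\Sigma=\{\xi\in O:\mathcal A(\xi)\ne\emptyset\}.$$

Under (A) this set is compact. The usual second-stage qualification, absence of nonzero abnormal multipliers, says that $\Sigma=\emptyset$. We replace it by a transversality condition.

**(T)** $F,H$ are tame. The law $P$ has a bounded density $p$ that vanishes outside $\Xi$ and is continuous Lebesgue-a.e. In addition:

- **(T1)** $\nabla_\xi H\,\lambda\ne0$ for every degenerate pair.
- **(T2)** For $\mathcal H^{d-1}$-a.e. $\xi\in\Sigma$, the density $p$ is continuous at $\xi$, and there is a matrix $V(\xi)$ such that $\nabla_wH\,\lambda=V(\xi)\nabla_\xi H\,\lambda$ for all $(z,\lambda)\in\mathcal A(\xi)$.

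Informally, (T2) says that coinciding jump surfaces move at the same speed as $w$ varies. We take $V(\xi)$ of least Frobenius norm, which makes it definable and hence Borel.

Two further conditions are used only where stated. The second is the setting of [1], with square integrability so that products of gradients are integrable.

**(SC)** For a.e. $\xi$, every $z\in S(w^*,\xi)$ satisfies $z+H(w^*,z,\xi)>0$.

**(SM)** $Z=\mathbb R^s$. For $w$ near $w^*$, the map $H$ is strongly monotone in $z$ with a uniform modulus $\gamma>0$, and $\|\nabla_{(w,z)}F\|,\|\nabla_wH\|\le\delta(\xi)$ with $\mathbb E[\delta^2]<\infty$. The map $F$ is integrable along the unique equilibrium at $w^*$.

**Lemma 4.1.** *Let $(w,\xi)$ range over a $C^1$ manifold, and let $z(w,\xi)\in S(w,\xi)$ be $C^1$ on it. Suppose that $F,H$ are $C^1$ and that, at some point,*

$$z_i(\nabla_zF\beta+\nabla_zH\lambda)_i=H_i\lambda_i=0\quad\text{for all }i.\tag{4.3}$$

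*At that point, the differential of $\beta^TF(w,z(w,\xi),\xi)$ along the manifold is represented by $\nabla_{(w,\xi)}F\beta+\nabla_{(w,\xi)}H\lambda$. In particular, if $\beta=0$, then $\nabla_{(w,\xi)}H\lambda$ is normal to the manifold.*

**Proof.** A nonnegative differentiable function has zero differential at its zeros. Hence the total differentials satisfy $\lambda^TdH=0$ and $(\nabla_zF\beta+\nabla_zH\lambda)^Tdz=0$. Expanding $\beta^TdF=\beta^TdF+\lambda^TdH$ by the chain rule gives the result. □

**Lemma 4.2.** *Suppose that (A) holds and $F,H$ are tame. Then (T1) implies that $\Sigma$ is Lebesgue null. If $P$ has a continuous density, then (T) and (SC) hold in each of the following cases:*

(i) *$H=H^0(w,z,\xi')+Mz+q$, where $\xi=(M,q,\xi')$ and $(M,q)\in\mathbb R^{s\times s}\times\mathbb R^s$;*

(ii) *$H=H^0(z)+q(w,\xi)$, where $\nabla_\xi q(w^*,\cdot)$ has rank $s$ on $O$;*

(iii) *problem (2.1), with all $y_i^*>c$ and the $\nabla_\xi d_i(x^*,\cdot)$ linearly independent on $O$.*

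**Proof.** If the definable set $\Sigma$ is not null, it contains an open set on which a definable selection of $\mathcal A$ is $C^1$. Lemma 4.1 then gives $\nabla_\xi H\lambda=0$, contrary to (T1).

In cases (i) and (ii), $\nabla_\xi H$ has rank $s$, so (T1) holds. At an equilibrium that is not strictly complementary, (4.3) with $\beta=0$ has at most $s-1$ nontrivial equations, and hence a solution $\lambda\ne0$. The preceding argument shows that such equilibria occur only for a null set of $\xi$. This is (SC). In case (ii), neither $\nabla_wH$ nor $\nabla_\xi H$ depends on $z$, and (T2) follows from the rank condition.

In case (i),

$$\nabla_\xi H\lambda=(\lambda z^T,\ \lambda,\ \nabla_{\xi'}H^0\lambda).$$

Let $\Sigma_2$ be the set of $\xi$ having two degenerate pairs with $z^1\ne z^2$. If $\dim\Sigma_2=d-1$, we can select both pairs in a $C^1$ manner on a hypersurface. By Lemma 4.1, both vectors $\nabla_\xi H\lambda^j$ are normal to it and therefore parallel. Comparing their first two blocks gives $z^1=z^2$, a contradiction. Thus $\mathcal H^{d-1}(\Sigma_2)=0$. At the other points of $\Sigma$ the degenerate $z$ is unique. We let $V(\xi)$ extract the second block and multiply it by $\nabla_wH(w^*,z,\xi)$.

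In case (iii), a degenerate pair has $\lambda_{i2}=0$ because $H_{i2}>0$. Either $z_{i3}>0$ or $H_{i1}>0$, and both imply $\lambda_{i1}=0$ by (3.1). Hence

$$\nabla_\xi H\lambda=-\sum_i\lambda_{i3}\nabla_\xi d_i,\qquad \nabla_wH\lambda=\sum_i\lambda_{i3}\nabla_w(y_i-d_i).$$

Linear independence gives (T1) and (T2). Strict complementarity fails only on the null sets $\{d_i=y_i^*\}$. □

## 5. Convergence analysis

Sequences below may be indexed by any infinite set of sample sizes. The events of probability one do not depend on the sequence or on its accumulation point.

### 5.1. Convergence of global optimal solutions

**Theorem 5.1.** *Let $Z$ be a ball containing $S(w,\xi)$ for all $(w,u)\in W$ and $\xi\in\Xi$. Suppose that $\sup_{\|w\|\le R,\,z\in Z}\|F(w,z,\xi)\|$ is square integrable for every $R$. With probability one:*

(i) *If feasible points of (4.1) have values bounded above and $w^N\to w^*$, then $w^*$ has a feasible policy in (1.1) of cost at most $\liminf\Theta_N$.*

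(ii) *If (1.1) is feasible and $\rho_N\log\log N/N\to0$, then every accumulation point $w^*$ of global minimizers of (4.1), together with a suitable policy, solves (1.1).*

**Proof.** (i) The means $\zeta^N=N^{-1}\sum_\ell F(w^N,z^\ell,\xi^\ell)$ are bounded by the strong law. Hence both penalty terms are bounded. Pass to a subsequence that realizes $\liminf\Theta_N$ and on which $\zeta^N\to\zeta=(\zeta_0,u^*)$. Then $u^N\to u^*$, $(w^*,u^*)\in W$ and $\zeta_0\le\liminf\Theta_N$. The mean of $\|H-v^\ell\|^2$ tends to zero.

For rational $\beta$ and integer $\tau\ge1$, the function $Q_\tau$ is continuous in $w$, and Lemma 3.2 gives

$$\beta^T\zeta\ge\liminf\mathbb E_N[Q_\tau(w^N,\beta,\xi)]\ge\mathbb E[Q_\tau(w^*,\beta,\xi)].$$

Since $Z$ is compact, $Q_\tau\uparrow Q$ as $\tau\to\infty$. Thus $\beta^T\zeta\ge\mathbb E[Q(w^*,\beta,\xi)]$, and in particular $S(w^*,\xi)\ne\emptyset$ a.e. Lemma 3.1 yields a selection $z^*$ of $S(w^*,\cdot)$ with $\mathbb E[F]=\zeta$.

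(ii) Given a feasible pair $(\bar w,\bar z(\cdot))$, take $w=\bar w$, $u=\mathbb E[G]$, $z^\ell=\bar z(\xi^\ell)$ and $v^\ell=H(\bar w,z^\ell,\xi^\ell)$. By the law of the iterated logarithm, the value of (4.1) at this point tends to the cost of the pair. Applying this to a minimizing sequence of (1.1) shows that $\limsup\inf\Theta_N$ is at most the optimal value. Now use (i). □

### 5.2. Convergence of stationary points

**Definition 5.1.** A feasible pair $(w^*,z^*(\cdot))$, with $u^*=\mathbb E[G]$, is *stationary* for (1.1) if there are a unit vector $\beta^*=(\beta_0,\alpha)$ with $\beta_0\ge0$ and an integrable $\lambda(\cdot)$ such that:

(i) $z^*(\xi)$ minimizes $\beta_0f+\alpha^TG$ over $S(w^*,\xi)$ for a.e. $\xi$;

(ii) $(z^*(\xi),\lambda(\xi))$ satisfies (4.2) at $(w^*,\beta^*)$ with $v=H$ for a.e. $\xi$;

(iii) $(-g,\alpha)\in N_W(w^*,u^*)$, where $g=\mathbb E[\nabla_wF\beta^*+\nabla_wH\lambda]+J$.

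Here $J=0$ under (SM) or when $\Sigma=\emptyset$. Under (A) and (T), with $\theta^*=(w^*,\beta^*)$,

$$J=\int_\Sigma p(\xi)V(\xi)\,dD_\xi Q(\theta^*,\cdot),\tag{5.1}$$

where $D_\xi Q$ is the distributional gradient. Theorem 5.2 shows that $D_\xi Q$ is a measure and that the integral exists. On a smooth jump surface, $D_\xi Q$ is the height of the jump times the unit normal times surface measure.

By (3.1), conditions (ii) and (iii) impose the M-stationarity sign rules on both complementarity systems.

**Definition 5.2.** A feasible point of (4.1) is *stationary* if:

(a) $0\in\nabla_{(w,u)}\Theta_N+N_W(w,u)$;

(b) each $(z^\ell,v^\ell)$ minimizes $\Theta_N$ over $K$ when all other variables are fixed.

Global minimizers are stationary. Condition (b), scenario-wise optimality, involves $2^s$ complementarity patterns per scenario, rather than the $2^{sN}$ joint patterns. Each pattern gives a convex problem when $F,H$ are affine in $z$.

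We now fix $\theta^*=(w^*,\beta^*)$ and introduce some notation. For $t=(\theta,\tau,\varepsilon)$ with $\tau\ge1$ and $\varepsilon\ge0$, let

$$\mathcal E(t,\xi)=\{(z,v)\in K:\ L_\tau\le Q_\tau+\varepsilon,\ \text{and (4.2) holds with }\lambda=\tau(H-v)\}.$$

We write $t\to t^*$ for $(\theta,1/\tau,\varepsilon)\to(\theta^*,0,0)$. Let $\mathcal M(\xi)$ be the set of pairs $(z,\lambda)$ that satisfy (i) and (ii) of Definition 5.1 at $\xi$. Put

$$h=(\nabla_wF\beta+\nabla_wH\lambda,\ F),$$

so that $h=\nabla_\theta L_\tau$ when $\lambda=\tau(H-v)$. For a direction $e=(e_w,e_\beta)$, let

$$\psi^e_t(\xi)=\inf_{\mathcal E(t,\xi)}e^Th,\qquad\psi^e(\xi)=\inf_{\mathcal M(\xi)}e^Th.$$

**Lemma 5.1.** *Suppose that (A) holds.*

(i) *For $t$ near $t^*$ and $\xi\in O$, every point of $K$ with $L_\tau\le Q_\tau+1$ satisfies $z\in\operatorname{int}Z$, $|L_\tau|\le C$ and $\|\lambda\|\le C\sqrt\tau$. The set $\mathcal E(t,\xi)$ is nonempty and compact. The function $Q_\tau$ is locally Lipschitz in $(\theta,\xi)$, has directional derivative $\psi^e_{(\theta,\tau,0)}$ in $\theta$, and increases to $Q$ as $\tau\to\infty$.*

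(ii) *Let $t_j\to t^*$ and $\xi_j\to\xi$ in $O$. Let $(z_j,\lambda_j)$ come from $\mathcal E(t_j,\xi_j)$ or from $\mathcal M(\xi_j)$. If $\|\lambda_j\|\to\infty$, then all accumulation points of $(z_j,\lambda_j/\|\lambda_j\|)$ lie in $\mathcal A(\xi)$. In particular, on each compact subset of $O\setminus\Sigma$ the multipliers are uniformly bounded for $t$ near $t^*$.*

(iii) *For $\xi\in O\setminus\Sigma$, the set $\mathcal M(\xi)$ is nonempty and compact. As $t\to t^*$, we have $Q_\tau(\theta,\xi)\to Q(\theta^*,\xi)$ and $\liminf\psi^e_t(\xi)\ge\psi^e(\xi)$.*

**Proof.** (i) Let $c_0$ bound $|\beta^TF|$ for $\theta$ near $\theta^*$, $z\in Z$ and $\xi\in O$. Since equilibria exist, $-c_0\le Q_\tau\le Q\le c_0$. The points in question therefore satisfy $\tau\|H-v\|^2\le4c_0+2$, which gives both bounds. As $t\to t^*$, they accumulate only at equilibria for $w^*$. By compactness they have $z\in\operatorname{int}Z$ for $t$ near $t^*$, uniformly in $\xi$.

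Consequently all minimizers of $L_\tau$ satisfy (4.2) and lie in the closed bounded set $\mathcal E(t,\xi)$. The residual bound and compactness give $Q_\tau\uparrow Q$. The remaining assertions are Danskin's theorem.

(ii) Divide (4.2) by $\|\lambda_j\|$ and pass to the limit. The residuals $H-v$ tend to zero, and the normal cone has a closed graph.

(iii) By (i) and (ii), the functions $Q_\tau(\cdot,\xi)$ with $\tau$ large have a common Lipschitz constant on a ball around $\theta^*$. With $Q_\tau(\theta^*,\xi)\uparrow Q(\theta^*,\xi)$, this proves the convergence of $Q_\tau$. The pairs $(z,\lambda)$ from $\mathcal E(t,\xi)$ are bounded as $t\to t^*$. Their accumulation points lie in $\mathcal M(\xi)$, because $\beta^TF\le Q_\tau+\varepsilon$. This gives nonemptiness and the inequality. Finally, $\mathcal M(\xi)$ is closed, and it is bounded by (ii). □

The next theorem is the central step. It identifies the contribution of the multipliers that blow up near $\Sigma$.

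**Theorem 5.2.** *Suppose that (A) and (T) hold. Then $\max_{\mathcal M(\xi)}\|\lambda\|$ is integrable, $Q(\theta^*,\cdot)$ has bounded variation on $\operatorname{int}O$, and the integral (5.1) exists. For every $e$, the quantity $\mathbb E|\psi_t^e|$ is bounded for $t$ near $t^*$. Moreover, for every continuous $\chi:O\to[0,1]$ equal to $1$ on $\Sigma$,*

$$\liminf_{t\to t^*}\mathbb E[\chi\psi^e_t]\ge\mathbb E[\chi\psi^e]+e_w^TJ.\tag{5.2}$$

**Proof.** *Step 1: integral bounds on the multipliers.* For $t$ near $t^*$ and all $\xi\in O$, the multipliers from $\mathcal E(t,\xi)$ and $\mathcal M(\xi)$ satisfy

$$\|\lambda\|\le C\big(1+\|\nabla_\xi F\beta+\nabla_\xi H\lambda\|\big).\tag{5.3}$$

Otherwise Lemma 5.1(ii) would produce a degenerate pair with $\nabla_\xi H\lambda=0$, contrary to (T1).

By Lemma 4.2, $\Sigma$ is null. Outside $\Sigma$, choose definably a pair in $\mathcal M(\xi)$ that maximizes $\|\lambda\|$. By Lemma 4.1, the vector on the right of (5.3) equals $\nabla_\xi Q(\theta^*,\xi)$ a.e. Lemma 3.3 and the boundedness of $p$ give the asserted integrability.

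Next choose $(z_t(\xi),v_t(\xi))\in\mathcal E(t,\xi)$ attaining $\psi^e_t(\xi)$, definably in $(t,\xi)$. Let $\lambda_t$, $\phi_t$, $a_t$ and $b_t$ be the values of $\lambda$, $L_\tau$, $\nabla_wL_\tau$ and $\nabla_\xi L_\tau$ along this selection.

For fixed $t$ the selection is differentiable a.e. By (4.2) and (3.1), the partial derivative of $L_\tau$ in a coordinate of $(z,v)$ vanishes if that coordinate is positive. If the coordinate is zero, its derivative along the selection vanishes. Hence

$$\nabla\phi_t=b_t=\nabla_\xi F\beta+\nabla_\xi H\lambda_t\quad\text{a.e.}$$

Apply Lemma 3.3 to $\phi_t$, using (5.3), and also to $\phi_t-Q_\tau\in[0,\varepsilon]$. For cubes $R$ of side $r\le1$ we obtain

$$\int_{R\cap O}(1+\|\lambda_t\|)\,d\xi\le Cr^{d-1},\qquad
\int_O\|b_t-\nabla_\xi Q_\tau(\theta,\xi)\|\,d\xi\le C\varepsilon.\tag{5.4}$$

The functions $a_t$, $b_t$ and $\psi^e_t$ are bounded by $C(1+\|\lambda_t\|)$. In particular, $\mathbb E|\psi^e_t|\le C$.

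*Step 2: limit measures.* Take $t_j\to t^*$ realizing the lower limit in (5.2), and abbreviate the index $t_j$ to $j$. Along a subsequence we have weak convergence of measures on $O$:

$$(1+\|\lambda_j\|)\,d\xi\to\mu,\qquad a_j\,d\xi\to a\mu,\qquad b_j\,d\xi\to b\mu,\qquad\psi^e_j\,d\xi\to\bar\psi\mu,$$

where $a$, $b$ and $\bar\psi$ are bounded densities. By (5.4), $\mu(R)\le Cr^{d-1}$ for open cubes of side $r\le 1$. Hence $\mu$ vanishes on $\mathcal H^{d-1}$-null sets. By Lemma 5.1(ii), $\mu$ is absolutely continuous outside $\Sigma$. It follows from (T) that $p$ is continuous $\mu$-a.e., and that $V(\xi)$ exists for $\mu$-a.e. $\xi\in\Sigma$.

The locally Lipschitz functions $Q_{\tau_j}(\theta_j,\cdot)$ converge boundedly and a.e. to $Q(\theta^*,\cdot)$, by Lemma 5.1(iii). Their gradients therefore converge as distributions. The second bound in (5.4) gives

$$b\mu=D_\xi Q(\theta^*,\cdot)\quad\text{on }\operatorname{int}O.\tag{5.5}$$

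In particular, $Q(\theta^*,\cdot)$ has bounded variation.

*Step 3: the part on $\Sigma$.* Fix $\xi_0\in\Sigma$ at which $V_0=V(\xi_0)$ exists, and fix $\eta>0$. There are a relatively open neighborhood $U$ of $\xi_0$ and a constant $C_\eta$ such that, for all large $j$,

$$\|a_j-V_0b_j\|\le\eta\|\lambda_j\|+C_\eta\quad\text{on }U.\tag{5.6}$$

Indeed, otherwise there are $j_i\to\infty$ and $\xi_i\to\xi_0$ at which the left side exceeds $\eta\|\lambda_{j_i}\|+i$. Then $\|\lambda_{j_i}(\xi_i)\|\to\infty$. Lemma 5.1(ii) gives $(z,\lambda)\in\mathcal A(\xi_0)$ with $\|\nabla_wH\lambda-V_0\nabla_\xi H\lambda\|\ge\eta$, contradicting (T2).

Passing to the limit in (5.6) gives $\|a-V_0b\|\,\mu\le\eta\mu+C_\eta\,d\xi$ on $U$. Since $\Sigma$ is Lebesgue null, $\|a-V_0b\|\le\eta$ holds $\mu$-a.e. on $U\cap\Sigma$.

By the Besicovitch differentiation theorem [21], $\mu$-a.e. $\xi_0\in\Sigma$ is a Lebesgue point of $(a,b)$ for $\mu|_\Sigma$. At such a point, $\|a(\xi_0)-V_0b(\xi_0)\|\le\eta$ for every $\eta$. Thus $a=Vb$ holds $\mu$-a.e. on $\Sigma$. By (5.5), the integral (5.1) exists and

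$$J=\int_\Sigma p\,a\,d\mu.\tag{5.7}$$

*Step 4: conclusion.* The functions $\psi^e_j-e_w^Ta_j=e_\beta^TF$ are uniformly bounded. Hence $\bar\psi=e_w^Ta$ holds $\mu$-a.e. on $\Sigma$.

On $O\setminus\Sigma$ we have $\bar\psi\mu\ge\psi^e\,d\xi$. To see this, test against nonnegative continuous functions with compact support in $O\setminus\Sigma$, and use Fatou's lemma with Lemma 5.1(ii) and (iii).

Finally, $\chi p$ is bounded and continuous $\mu$-a.e. Apply the portmanteau theorem to the nonnegative measures $C(1+\|\lambda_j\|)\,d\xi$ and $(C(1+\|\lambda_j\|)+\psi_j^e)\,d\xi$, and subtract. This gives

$$\lim_j\mathbb E[\chi\psi^e_j]=\int\chi p\,\bar\psi\,d\mu\ge\mathbb E[\chi\psi^e]+e_w^T\int_\Sigma p\,a\,d\mu.$$

Together with (5.7), this proves (5.2). □

We can now prove the main result.

**Theorem 5.3.** *Let $\rho_N\to\infty$ and $\sigma_N/\sqrt{\rho_N}\to\infty$. With probability one the following holds. Consider stationary points of (4.1) whose values $\Theta_N$ are bounded above, and let $w^*$ be an accumulation point of $\{w^N\}$. Suppose that one of these cases occurs at $w^*$:*

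(I) *(A) and (T) hold, $\rho_N/N\to0$, and $\sqrt{\sigma_N}\,\log N/N\to0$;*

(II) *(A) holds, $\Sigma=\emptyset$, and $\rho_N/N\to0$;*

(III) *(SM) holds.*

*Then there is a policy $z^*$ such that $(w^*,z^*)$ is stationary for (1.1). Moreover, the sample means of $F$ converge along a subsequence to $\mathbb E[F(w^*,z^*(\xi),\xi)]$.*

For example, $\rho_N=\sigma_N=\sqrt N$ meets all the growth conditions in Theorems 5.1 and 5.3.

**Proof.** Pass to a subsequence with $w^N\to w^*$. Let $\bar G^N$ be the sample mean of $G$, and put

$$c_N=\|(1,\rho_N(\bar G^N-u^N))\|,\qquad
\beta^N=(\beta_0^N,\alpha^N)=\frac{(1,\rho_N(\bar G^N-u^N))}{c_N},\qquad\tau_N=\frac{\sigma_N}{c_N}.$$

We may assume that $\theta^N=(w^N,\beta^N)\to\theta^*=(w^*,\beta^*)$. Then $\beta^*=(\beta_0,\alpha)$ is a unit vector with $\beta_0\ge0$. Define

$$(g^N,\zeta^N)=\frac1N\sum_\ell\nabla_\theta L_{\tau_N}(\theta^N,z^\ell,v^\ell,\xi^\ell).$$

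Thus $\zeta^N$ is the sample mean of $F$. Condition (a), divided by $c_N$, reads

$$(-g^N,\alpha^N)\in N_W(w^N,u^N).\tag{5.8}$$

Expanding the last square in (4.1), condition (b) says that $(z^\ell,v^\ell)$ minimizes

$$L_{\tau_N}(\theta^N,z,v,\xi^\ell)+\frac{\rho_N}{2Nc_N}\|G(w^N,z,\xi^\ell)-G(w^N,z^\ell,\xi^\ell)\|^2\tag{5.9}$$

over $K$. The second term has zero gradient at $z^\ell$. Hence (4.2) holds at $(z^\ell,v^\ell)$ whenever $z^\ell\in\operatorname{int}Z$.

We claim that $\bar G^N-u^N\to0$ and that, for every rational $e$,

$$\liminf e^T(g^N,\zeta^N)\ge\mathbb E[\psi^e]+e_w^TJ.\tag{5.10}$$

*Cases (I) and (II).* The sampled values of $f$ are bounded, so $\rho_N\|\bar G^N-u^N\|^2\le C$. Hence $\bar G^N-u^N\to0$, $c_N\le C\sqrt{\rho_N}$ and $\tau_N\to\infty$. The second term in (5.9) is at most $\varepsilon_N=C\rho_N/N$. Therefore $t_N=(\theta^N,\tau_N,\varepsilon_N)\to t^*$. By Lemma 5.1(i), $(z^\ell,v^\ell)\in\mathcal E(t_N,\xi^\ell)$ for all $\ell$ once $N$ is large. Consequently

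$$e^T(g^N,\zeta^N)\ge\mathbb E_N[\psi^e_{t_N}].\tag{5.11}$$

In case (II), the functions $\psi^e_t$ are uniformly bounded near $t^*$. Lemmas 3.2 and 5.1(iii) then give (5.10).

In case (I), Lemma 5.1(i) gives $|\psi^e_{t_N}|\le C\sqrt{\tau_N}\le C\sqrt{\sigma_N}$, and Theorem 5.2 gives $\mathbb E|\psi^e_{t_N}|\le C$. For each integer $R$ and rational $e$, the family $\{\psi^e_t:\|\theta\|\le R\}$, with infinite values replaced by zero, is definable. These countably many families do not depend on $\theta^*$. Lemma 3.4 with $B_N=\sqrt{\sigma_N}$ therefore shows, on a single event of probability one, that

$$\mathbb E_N[\psi^e_{t_N}]-\mathbb E[\psi^e_{t_N}]\to0.$$

Now (5.10) follows from (5.11) and from (5.2) with $\chi=1$.

*Case (III).* Let $\bar z$ be the equilibrium at $(w^*,\xi)$, and let $(z,v)\in\mathcal C_s$. Since $(z-\bar z)^T(v-H(w^*,\bar z,\xi))\le0$, strong monotonicity gives

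$$\gamma\|z-\bar z\|\le\|H(w,z,\xi)-v\|+\delta(\xi)\|w-w^*\|.\tag{5.12}$$

Thus, for $w$ near $w^*$,

$$\|F(w,z,\xi)\|\le\delta_1(\xi)+\gamma^{-1}\delta(\xi)\|H-v\|\tag{5.13}$$

with $\delta_1$ integrable. For $\sigma_N\ge1$, each bracket in (4.1) is therefore at least $-\delta_1-\delta^2/(2\gamma^2)$. By the strong law, $\rho_N\|\bar G^N-u^N\|^2$ is again bounded. Hence $\bar G^N-u^N\to0$ and $\tau_N\to\infty$. As in Lemma 3.2, only countably many rational balls of $w$ are involved in this use of the strong law.

In this case, omit the condition $L_\tau\le Q_\tau+\varepsilon$ from the definition of $\mathcal E$. Then (5.11) holds. The set $\mathcal E$ is nonempty, since $L_\tau$ has compact level sets by (5.12) and (5.13). By (3.1), every normal $(\nu,\lambda)$ satisfies $\nu^T\lambda\ge0$. So (4.2) implies

$$\gamma\|\lambda\|^2\le\lambda^T\nabla_zH\lambda\le-\lambda^T\nabla_zF\beta,$$

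and $\|\lambda\|\le\|\beta\|\delta/\gamma$. With (5.13), this bounds $h$ on $\mathcal E(t,\xi)$ and on $\mathcal M(\xi)$ by one integrable function. As $t\to t^*$, (5.12) gives $z\to\bar z$, so the pairs $(z,\lambda)$ accumulate in $\mathcal M(\xi)$. Hence $\mathcal M(\xi)$ is nonempty and compact, and $\liminf\psi^e_t\ge\psi^e$. Lemma 3.2 gives (5.10).

*Conclusion.* Taking the signed coordinate vectors in (5.10) shows that $(g^N,\zeta^N)$ is bounded. Let $(g,\zeta)$ be a subsequential limit. By (5.10) and Lemma 3.1, there is a measurable selection $(z^*,\lambda)$ of $\mathcal M$ with

$$g-J=\mathbb E[\nabla_wF\beta^*+\nabla_wH\lambda],\qquad\zeta=\mathbb E[F].$$

The multiplier $\lambda$ is integrable in each case. Since $\bar G^N-u^N\to0$, we have $u^N\to u^*=\mathbb E[G]$ and $(w^*,u^*)\in W$. Thus $(w^*,z^*)$ is feasible. Passing to the limit in (5.8) gives condition (iii) of Definition 5.1. □

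If the system in Definition 5.1 has no solution at $w^*$ with $\beta_0=0$, then $\beta_0>0$, and division by $\beta_0$ gives a Karush–Kuhn–Tucker system.

Weak stationarity uses an expectation of subdifferentials, which can be much larger than the subdifferential of the expectation [7,8]. Under (SC), our condition involves no such loss. Define

$$\Lambda(\theta)=\mathbb E[Q(\theta,\xi)],\qquad
\Gamma=\{\mathbb E[h]:(z,\lambda)\text{ is a measurable selection of }\mathcal M\}.$$

**Theorem 5.4.** *Under (A) and (T), the expected Lagrangian $\Lambda$ is Lipschitz near $\theta^*$, and*

$$\partial\Lambda(\theta^*)\subset\Gamma+(J,0).$$

*Equality holds under (SC). In that case, the limit in Theorem 5.3(I) satisfies*

$$(g,\mathbb E[F])\in\partial\Lambda(w^*,\beta^*),\qquad(-g,\alpha)\in N_W(w^*,\mathbb E[G]).\tag{5.14}$$

**Proof.** Let $\chi$ be as in Theorem 5.2, and put $\Lambda^\chi=\mathbb E[\chi Q]$. By Lemma 5.1(i), $\mathbb E[\chi Q_\tau]$ is locally Lipschitz with directional derivative $\mathbb E[\chi\psi^e_{(\theta,\tau,0)}]$. Integrate along segments, use (5.2), and let $\tau\to\infty$. This gives

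$$\liminf_{\theta\to\theta^*,\,r\downarrow0}\frac{\Lambda^\chi(\theta+re)-\Lambda^\chi(\theta)}r\ge\mathbb E[\chi\psi^e]+e_w^TJ.\tag{5.15}$$

Take $\chi=1$. The signed coordinate directions show that $\Lambda$ is Lipschitz near $\theta^*$. The left side of (5.15) then equals $\min\{e^T\omega:\omega\in\partial\Lambda(\theta^*)\}$, and Lemma 3.1 gives the inclusion.

Assume (SC). Fix $\xi\notin\Sigma$ at which strict complementarity holds, and take $(z,\lambda)\in\mathcal M(\xi)$ attaining $\psi^e(\xi)$. Let $I=\{i:z_i>0\}$. Since $\mathcal A(\xi)=\emptyset$, the matrix $\nabla_{z_I}H_I$ is nonsingular. Thus $z$ extends to a $C^1$ branch $z(w)\in S(w,\xi)$. The function $\beta^TF(w,z(w),\xi)$ majorizes $Q(\cdot,\xi)$ and equals it at $\theta^*$. By Lemma 4.1, its gradient there is $h$. So the upper directional derivative of $Q(\cdot,\xi)$ at $\theta^*$ is at most $\psi^e(\xi)$.

Choose $\chi$ equal to $1$ on a neighborhood of $\Sigma$. On the support of $1-\chi$, the functions $Q(\cdot,\xi)$ have a common Lipschitz constant near $\theta^*$, by Lemma 5.1. Apply Fatou's lemma to $\Lambda-\Lambda^\chi$. Apply (5.15) to $\Lambda^\chi$ with direction $-e$ and base point $\theta^*+re$. Adding the results,

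$$\limsup_{r\downarrow0}\frac{\Lambda(\theta^*+re)-\Lambda(\theta^*)}r\le\mathbb E[(1-\chi)\psi^e]-\mathbb E[\chi\psi^{-e}]+e_w^TJ.$$

The left side is at least $\min\{e^T\omega:\omega\in\partial\Lambda(\theta^*)\}$. As the support of $\chi$ shrinks to the null set $\Sigma$, the right side tends to $\mathbb E[\psi^e]+e_w^TJ$. The two compact convex sets therefore coincide, and (5.14) follows. □

Stationarity in the sense of Definition 5.1 is also a necessary optimality condition.

**Corollary 5.1.** *Let $(\bar w,\bar z)$ be optimal among the feasible pairs with $w$ near $\bar w$. If (A) and (T) hold at $\bar w$, then $(\bar w,z^*)$ is stationary for some policy $z^*$ of the same cost.*

**Proof.** The proofs above use only that $W$ is closed. Restrict $w$ to a small closed ball around $\bar w$, add $\|w-\bar w\|^2$ to $f$, and take $\rho_N=\sigma_N=\sqrt N$. Global minimizers of (4.1) exist. By Theorem 5.1 and its proof, $w^N\to\bar w$ and the values tend to the optimal value. Theorem 5.3 gives a stationary policy whose cost is at most this value. The added term and its gradient vanish at $\bar w$, and the added constraint is inactive. □

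These results apply to the model of Section 2 when the demands are $C^1$ and tame with independent $\xi$-gradients, and the density is continuous with compact support. Its equilibria are uniformly bounded. By Theorem 5.1(i), the accumulation points considered in Theorem 5.3 are feasible, so they have $y_i^*>c$ and Lemma 4.2(iii) applies.

## 6. Examples

**Example 6.1 (the multiplier $\beta_0$ can vanish).** Let

$$X=[-1,1],\qquad f=x+\sqrt{1+(y-1)^2},\qquad G=-x^2,\qquad H=z+1.$$

Feasibility means $x=0$ and $y\ge0$, and the unique solution is $(x,y)=(0,1)$. With $\rho_N=N$ and smoothing parameter $1/N$, the approximation in [1] minimizes

$$f+N\Big(y-x^2-\sqrt{y^2+x^4+N^{-2}}\Big)^2.$$

Its value at $(0,1)$ tends to $1$. Hence its global minimizers have bounded values and converge to $(0,1)$, and all hypotheses of [1, Theorem 5.3] hold. But $\nabla G=0$ at the limit, so the $x$-component of the weak stationarity condition [1, (5.8)] reads $0=1$.

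The gap in that proof is that bounded objective values control $\rho_N\|\Psi^N\|^2$, but not $\rho_N\|\Psi^N\|$. In Definition 5.1, this solution requires $\beta_0=0$.

In the remaining examples $G\equiv1$. Then $(y,u)=(0,1)$ and $\beta^*=(1,0)$, and we suppress these variables. Let $\varphi$ be a nondecreasing semialgebraic $C^1$ function that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$.

**Example 6.2 (sharpness of Theorem 5.3(I)).** Let $X=[0,1/4]$ and $Z=[-2,2]$, and let $\xi$ be uniform on $[0,1/4]$. For $0<\kappa\le1$, take

$$H=(z-1)(z+\xi-x),\qquad f=\kappa(x+\varphi(z)).$$

Then $S=\{1\}$ for $\xi>x$, and $S=\{0,x-\xi,1\}$ for $\xi\le x$. At interior points $x$, assumptions (A), (T) and (SC) hold with $\Sigma=\{x\}$, $V=-1$ and $J=-4\kappa$. Since $\Lambda(x)=\kappa(1-3x)$, no interior point is stationary.

If $\xi>x$, then $|H|\ge\xi-x$ on $[0,1/2]$ and $|H|\ge1/8$ on $[1/2,3/4]$. Hence, for $\sigma\ge128$,

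$$Q_\sigma(x,\xi)=\kappa x+\min\Big\{\kappa,\ \frac\sigma2(\xi-x)_+^2\Big\}.$$

*The bound on $\sigma_N$ is best possible.* Suppose that $\sqrt{\sigma_N}\log N/N\ge c>0$ along a subsequence. Put $l_N=\log N/(8N)$, and choose $\kappa$ so small that $\sqrt{2\kappa/\sigma_N}\le l_N/2$ along it.

Place $\lfloor N/\log N\rfloor$ nonoverlapping cells of length $l_N$ in $[1/16,3/16]$. Each contains no sample with probability $(1-4l_N)^N\sim N^{-1/2}$. These events are pairwise negatively correlated. The number of empty cells therefore has mean tending to infinity and variance at most its mean. By Chebyshev's inequality, an empty cell exists with probability tending to one. So, almost surely, there is an empty cell $[a_N,a_N+l_N]$ for infinitely many $N$ in the subsequence.

For such $N$, the function $\mathbb E_N[Q_{\sigma_N}]$ is strictly increasing on $[a_N,a_N+l_N/2]$. A minimizer $x^N$ over $[0,a_N+l_N/2]$ is thus a local minimizer on $X$. Together with scenario minimizers, it gives a stationary point of (4.1) with bounded value. By the Glivenko–Cantelli theorem, $\mathbb E_N[Q_{\sigma_N}]$ converges uniformly to the strictly decreasing function $\Lambda$. Hence $x^N-a_N\to0$, and no accumulation point is stationary.

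*Local minimality cannot replace condition (b).* Fix any $\bar x\in(0,1/4)$ and any $\sigma_N\to\infty$. Consider the relatively open region where $z^\ell<1/2$ if $\xi^\ell\le\bar x$, and $z^\ell>3/4$ otherwise. On it, (4.1) is minimized by $z^\ell=0$ and $z^\ell=1$ respectively, with $x^N$ minimizing the convex function

$$\kappa x+\frac{\sigma_N}{2N}\sum_{\xi^\ell\le\bar x}(\xi^\ell-x)_+^2.$$

The derivative is $\kappa$ for $x\ge\bar x$, and it tends almost surely to $-\infty$ for $x<\bar x$. Thus local minimizers of (4.1) with bounded values converge to the arbitrary point $\bar x$.

*The term $J$ cannot be omitted.* Replace $f$ by $16x^2+\varphi(z)$. Then $\Lambda=16x^2+1-4x$ is minimized at $x=1/8$. There the expectation in Definition 5.1(iii) equals $4$, and $J=-4$.

**Example 6.3 (the matrix condition in (T2) cannot be dropped).** For small $a>0$, let $X=[-a,a]$ and let $\xi$ be uniform on $[-a,a]$. Take

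$$H_1=z_1(z_1-1)(z_1-2)^2+x(1-\varphi(z_1))-\xi,\qquad H_2=(z_2-1)(z_2-\tfrac14),$$

$$f=2a\big(\varphi(z_1)-\varphi(z_1-1)\big)+x\varphi(z_2)-x/2.$$

At an equilibrium, $z_2\in\{0,\frac14,1\}$ and $z_1$ is close to $0$, $1$ or $2$. A value near $1$ is always available. A value near $0$ is available exactly when $\xi\le x$, and a value near $2$ exactly when $\xi\ge0$. Hence

$$\Lambda(x)=2a\,P(x<\xi<0)+\min\{x,0\}-x/2=-x/2.$$

At $x=0$ we have $\Sigma=\{0\}$, and the degenerate pairs have $z_1\in\{0,2\}$ and $\lambda_2=0$. Conditions (A), (SC) and (T) hold, except that these two values of $z_1$ require $V=-1$ and $V=0$ respectively.

At $x=0$ we have $f\ge0$, and each scenario has an equilibrium with $f=0$. For even $N$, choose such equilibria with $z_2=1$ in half of the scenarios and $z_2=0$ in the rest. Then (b) holds and $\nabla_x\Theta_N=0$. So $x^N=0$ is stationary for (4.1), whereas (5.14) fails because $\Lambda'(0)=-1/2$.

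## 7. Conclusions

For tame data with bounded, solvable equilibrium systems and a compactly supported density, the transversality condition (T) can replace strong monotonicity in the convergence theory of SMPHEC. The limiting Fritz John system contains a minimum principle and the jump term (5.1). Under strict complementarity almost everywhere, it is a condition on the Clarke subdifferential of the expected Lagrangian. The growth bound on the scenario penalty is sharp, and neither scenario-wise optimality nor (T2) can simply be omitted. We have not treated jumps under distributions with unbounded support, or the complexity of computing the stationary points of (4.1).

## References

[1] Y.-C. Liu, J. Zhang, G.-H. Lin, Stochastic mathematical programs with hybrid equilibrium constraints, J. Comput. Appl. Math. 235 (2011) 3870–3882.

[2] Z.-Q. Luo, J.-S. Pang, D. Ralph, Mathematical Programs with Equilibrium Constraints, Cambridge University Press, 1996.

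[3] H. Xu, J.J. Ye, Necessary optimality conditions for two-stage stochastic mathematical programs with equilibrium constraints, SIAM J. Optim. 20 (2010) 1685–1715.

[4] Y. Liu, H. Xu, G.-H. Lin, Stability analysis of two-stage stochastic mathematical programs with complementarity constraints via NLP regularization, SIAM J. Optim. 21 (2011) 669–705.

[5] Y. Liu, H. Xu, J.J. Ye, Penalized sample average approximation methods for stochastic mathematical programs with complementarity constraints, Math. Oper. Res. 36 (2011) 670–694.

[6] X. Chen, H. Sun, R.J-B. Wets, Regularized mathematical programs with stochastic equilibrium constraints: estimating structural demand models, SIAM J. Optim. 25 (2015) 53–75.

[7] L. Tian, J.O. Royset, Failure of uniform laws of large numbers for subdifferentials and beyond, arXiv:2511.16568.

[8] L. Tian, J.O. Royset, Lipschitzian SLLNs for random functions, arXiv:2607.20411.

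[9] T. Le, Graphical stability of set-valued integrals under measure perturbations, arXiv:2607.19035.

[10] J.F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, C. Wan, Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution, arXiv:2204.02366.

[11] K. Liu, L. Pfeiffer, Mean field optimization problems: stability results and Lagrangian discretization, arXiv:2310.20037.

[12] S. Uryasev, Derivatives of probability functions and some applications, Ann. Oper. Res. 56 (1995) 287–311.

[13] W. Lee, H. Yu, H. Yang, Reparameterization gradient for non-differentiable models, Advances in Neural Information Processing Systems 31, 2018.

[14] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

[15] R.T. Rockafellar, R.J-B. Wets, Variational Analysis, Springer, 1998.

[16] R.J. Aumann, Integrals of set-valued functions, J. Math. Anal. Appl. 12 (1965) 1–12.

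[17] J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, 1990.

[18] Z. Artstein, R.J-B. Wets, Consistency of minimizers and the SLLN for stochastic programs, J. Convex Anal. 2 (1995) 1–17.

[19] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[20] Y. Li, P.M. Long, A. Srinivasan, Improved bounds on the sample complexity of learning, J. Comput. System Sci. 62 (2001) 516–527.

[21] L. Ambrosio, N. Fusco, D. Pallara, Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, 2000.
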